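# The window length needed by the semi-conjugate gradient method for unsymmetric positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliding window implementation (SWI) of the semi-conjugate gradient method keeps the last $m+1$ search directions. We ask how large $m$ must be for convergence at a rate independent of the dimension. Suppose that the symmetric part of the matrix has condition number at most $\kappa$, and that the field of values lies in a sector of half-angle $\varphi\le\varphi_0<\pi/2$. Put $\gamma=\pi/(\pi-2\varphi)$. We prove that a window of order $(\kappa\varphi^2)^\gamma$ gives linear convergence with factor $1-c\kappa^{-\gamma}$, even if the directions are formed from perturbed residuals. If worst-case perturbations are admitted, however small, both orders are best possible: a window shorter by a suitable constant factor allows divergence from the standard start, and no window improves the order of the rate. The proof rests on the fact that, in dimension $m+3$, SWI preserves a smooth measure on the space of its states. For the unperturbed method we obtain a lower bound that is weaker in $m$. If $\kappa\varphi^2\ge1800(m+3)^2$, the residual can grow geometrically until the iteration count reaches the dimension. Thus, for each fixed window, the critical angle in exact arithmetic has order $\kappa^{-1/2}$.

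**AMS classification.** 15A60, 65F10, 65F25, 93B05

## 1. Introduction

This paper concerns the iterative solution of
$$Ax=b,\tag{1.1}$$
where the real matrix $A$ satisfies $x^TAx>0$ for $x\ne0$ but need not be symmetric.

Truncated generalizations of the conjugate gradient method (CG) for (1.1) go back to Axelsson [1] and to Young and Jea [17]. Those that minimize the residual, such as Orthomin, converge for every window [4]. Those that impose a Galerkin condition have no minimization property to fall back on. The semi-conjugate direction methods of Yuan, Golub, Plemmons and Cecílio [18] are of the second kind, as is their limited-memory form due to Dai and Yuan [3].

Huang, Dai, Orban and Saunders [9] studied the limited-memory method under the name SWI. They proved that it converges if
$$\lambda_{\min}(\mathcal H_{A^{-1}})>\|\mathcal S_{A^{-1}}\|,\tag{1.2}$$
where $\mathcal H$ and $\mathcal S$ denote symmetric and skew-symmetric parts. Condition (1.2) does not involve the window parameter $m$, and they left the choice of $m$ open.

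We study this choice over the class $\mathcal A(\kappa,\varphi)$ of positive definite matrices, of any order, for which $\mathcal H_A$ has condition number at most $\kappa$ and the field of values lies in the sector $|\arg z|\le\varphi$. Each direction may be formed from a vector within relative distance $\delta\le1/2$ of the residual, as happens with a slightly varying preconditioner. The case $\delta=0$ is SWI itself. Let $\gamma=\pi/(\pi-2\varphi)$. For $\varphi\le\varphi_0<\pi/2$, and with constants that depend only on $\varphi_0$, we prove the following.

1. If $m+2\ge C(\kappa\varphi^2)^\gamma$, the method converges with factor $1-c\kappa^{-\gamma}$ (Theorem 2.1).
2. Let $\delta>0$. If $m+2\le c(\kappa\varphi^2)^\gamma$, there is a normal matrix of order $m+3$ in the class on which finitely many perturbed steps cause divergence, for every $b\ne0$. For no $m$ is the worst-case asymptotic factor smaller than $1-C\kappa^{-\gamma}$ (Theorem 3.2).
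3. Let $\delta=0$. If $\kappa\varphi^2\ge1800(m+3)^2$, the residual can grow geometrically for as many steps as the dimension. The same examples defeat every rule that adapts the window between $0$ and $m$ (Theorem 4.1).

All runs start as the algorithm prescribes, with an empty window. Statements 1 and 2 determine the required window, up to constants, for every $\delta>0$. For $\delta=0$, statements 1 and 3 show that the critical angle for a fixed window has order $\kappa^{-1/2}$, but they leave a gap in the dependence on $m$. For comparison, a normal matrix with eigenvalues $\kappa$ and $1\pm\mathrm i\tan\varphi$ shows that (1.2) covers the whole class only when $\varphi=O(1/\kappa)$.

The proof of statement 1 follows an idea of Feischl [5] for adaptive finite elements: a sublinear bound on the sum of squared Galerkin increments implies linear convergence. See also [6, 7]. Here the exact exponent is needed.

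For symmetric $A$, the perturbed method is flexible CG [8, 15]. Knyazev and Lashuk [11] showed that it can be as slow as steepest descent if the preconditioner varies freely subject to a bound on the preconditioned condition number. In statement 2 the variation is arbitrarily small. The stationary sequences of Section 3.2 extend the three-dimensional examples of CG with a wrong initial direction in [2, 16]. Lerman and Zhang [12] use related trigonometric moment conditions for windowed Anderson acceleration.

Section 2 states the algorithm and proves the convergence theorem. Section 3 shows that its bounds are attained under small perturbations. Section 4 treats the unperturbed method, and Section 5 lists what remains open.

### Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_{\mathcal H}=(x^TAx)^{1/2}$, and $d_k=A^{-1}b-x_k$. For a complex matrix $Z$, $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/(2\mathrm i)$. Throughout, $\kappa\ge1$, $0\le\varphi\le\varphi_0<\pi/2$, and
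$$a=\frac{2\varphi}{\pi},\qquad\gamma=\frac1{1-a}=1+a\gamma .$$
The letters $c$ and $C$ denote positive constants that depend only on $\varphi_0$.

## 2. Sliding window implementation with perturbations

Algorithm 1 with $\delta=0$ is the SWI method of [9]. Terms with negative indices are omitted.

> **Algorithm 1.** SWI with window parameter $m\ge0$ and tolerance $0\le\delta\le1/2$.
>
> Set $x_0=0$ and $r_0=b$. For $k=0,1,\dots$, while $r_k\ne0$:
>
> 1. Take any $\tilde r_k$ with $\|\tilde r_k-r_k\|\le\delta\|r_k\|$.
> 2. Find $p_k\in\tilde r_k+\operatorname{span}\{p_{k-m-1},\dots,p_{k-1}\}$ such that $p_j^TAp_k=0$ for $k-m-1\le j<k$.
> 3. Set $\alpha_k=p_k^Tr_k/p_k^TAp_k$, $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$ and $r_{k+1}=r_k-As_k$.

We call step $k$ *perturbed* if $\tilde r_k\neq r_k$.

**Lemma 2.1.** *While $r_k\ne0$, step $k$ is well defined, $s_k\ne0$, and*
$$s_j^Tr_{k+1}=0\quad(k-m-1\le j\le k),\qquad\tilde r_k^Tr_{k+1}=0.\tag{2.1}$$

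*Proof.* We use induction on $k$. The system in line 2 is triangular with diagonal entries $p_j^TAp_j>0$. By the induction hypothesis, $p_k^Tr_k=\tilde r_k^Tr_k>0$, so $s_k\ne0$. The first relation in (2.1) follows from the choice of $\alpha_k$ when $j=k$, and from the hypothesis and line 2 when $j<k$. It implies the second. ∎

### 2.1. Convergence analysis of SWI

Let $A\in\mathcal A(\kappa,\varphi)$. Then $\mathcal H_A^{-1/2}A\mathcal H_A^{-1/2}=I+Y$, where $Y$ is skew-symmetric and $\|Y\|\le\tan\varphi$. In particular,
$$|x^TAy|\le\|x\|_{\mathcal H}\|y\|_{\mathcal H}/\cos\varphi .\tag{2.2}$$

**Lemma 2.2.** *Each step satisfies*
$$\|s_k\|_{\mathcal H}^2\ge\frac{3\cos^2\varphi}{4\kappa}\|d_k\|_{\mathcal H}^2.\tag{2.3}$$
*If $0\le L\le m+2$ and $u=d_k-d_{k+L}$, then*
$$\|d_k\|_{\mathcal H}^2\ge\|d_{k+L}\|_{\mathcal H}^2+\|u\|_{\mathcal H}^2-2\sin\varphi\,\|u\|_{\mathcal H}\|d_{k+L}\|_{\mathcal H}\ge\cos^2\varphi\,\|d_{k+L}\|_{\mathcal H}^2.\tag{2.4}$$

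*Proof.* The angle between $\tilde r_k$ and $r_k$ is at most $\pi/6$. By (2.1) and (2.2),
$$\tfrac{\sqrt3}2\|\tilde r_k\|\|r_k\|\le\tilde r_k^Tr_k=\tilde r_k^TAs_k\le\lambda_{\max}(\mathcal H_A)^{1/2}\|\tilde r_k\|\|s_k\|_{\mathcal H}/\cos\varphi .$$
Also, $\|d_k\|_{\mathcal H}^2=d_k^Tr_k$ gives $\|r_k\|\ge\lambda_{\min}(\mathcal H_A)^{1/2}\|d_k\|_{\mathcal H}$. This proves (2.3).

Since $u=s_k+\dots+s_{k+L-1}$, (2.1) gives $u^TAd_{k+L}=0$. Let $\vartheta$ be the angle between $v=\mathcal H_A^{1/2}u$ and $w=\mathcal H_A^{1/2}d_{k+L}$. Because $v^TYv=0$,
$$|v^Tw|=|v^TYw|\le\tan\varphi\,\sin\vartheta\,\|v\|\|w\|.$$
Hence $|\cos\vartheta|\le\sin\varphi$, and (2.4) follows. ∎

**Lemma 2.3.** *Let $T$ be a unit lower triangular matrix of order $L$ whose field of values lies in the sector $|\arg z|\le\varphi$. Then $\|T^{-1}\|\le e^2L^a$.*

*Proof.* The matrix $X=\log T$ is strictly lower triangular. For $Z=e^{\mathrm i\varphi}T$ we have $\operatorname{Im}Z\succeq0$, and therefore $\operatorname{Im}(Z+tI)^{-1}\preceq0$ for $t\ge0$. The formula
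$$\mathrm i\varphi I+X=\log Z=\int_0^\infty\big((1+t)^{-1}I-(Z+tI)^{-1}\big)\,dt$$
gives $\operatorname{Im}X\succeq-\varphi I$. Using $e^{-\mathrm i\varphi}T$ in the same way, we obtain $\|\operatorname{Im}X\|\le\varphi$.

Triangularity gives $(\operatorname{Re}X)_{jk}=\mathrm i\operatorname{sign}(j-k)(\operatorname{Im}X)_{jk}$. We use the known cotangent representation of this multiplier; cf. [14]. Put $\theta_l=(2l-1)\pi/L$. Averaging the identity
$$\cot(\theta/2)\sin d\theta=1+2\sum_{j=1}^{d-1}\cos j\theta+\cos d\theta\qquad(d\ge1)$$
over $\theta_1,\dots,\theta_L$ shows that
$$\frac1L\sum_{l=1}^L\cot(\theta_l/2)e^{\mathrm id\theta_l}=\mathrm i\operatorname{sign}d\qquad(|d|<L).$$
Thus $\operatorname{Re}X=L^{-1}\sum_l\cot(\theta_l/2)\,U_l(\operatorname{Im}X)U_l^*$ with diagonal unitary matrices $U_l$. Consequently,
$$\|\operatorname{Re}X\|\le\frac{4\varphi}\pi\sum_{j\le L,\ j\text{ odd}}\frac1j\le2+a\log L .$$
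Finally, $\|e^{-X}\|\le e^{\|\operatorname{Re}X\|}$. ∎

**Lemma 2.4.** *If $1\le L\le m+2$ and $u=d_k-d_{k+L}$, then*
$$\sum_{j=k}^{k+L-1}\|s_j\|_{\mathcal H}^2\le\frac{e^2L^a}{\cos^2\varphi}\|u\|_{\mathcal H}^2 .$$

*Proof.* Let $P$ have the columns $s_j/\|s_j\|_{\mathcal H}$. Then $T=P^TAP$ satisfies the hypotheses of Lemma 2.3. Let $y$ have the entries $\|s_j\|_{\mathcal H}$, so that $y^TTy=\|u\|_{\mathcal H}^2$. Applying (2.2) to $T$ gives
$$\|y\|^4=\big(y^TT\,T^{-1}y\big)^2\le\frac{(y^TTy)(y^TT^{-1}y)}{\cos^2\varphi}\le\frac{\|u\|_{\mathcal H}^2\,\|T^{-1}\|\,\|y\|^2}{\cos^2\varphi}.$$
The result follows from Lemma 2.3. ∎

**Theorem 2.1.** *Let $A\in\mathcal A(\kappa,\varphi)$ with $\varphi\le\varphi_0$, and let $0\le\delta\le1/2$. If $m+2\ge C(\kappa\varphi^2)^\gamma$, then every run of Algorithm 1 satisfies*
$$\|d_k\|_{\mathcal H}\le C\,(1-c\kappa^{-\gamma})^{k-j}\,\|d_j\|_{\mathcal H}\qquad(0\le j\le k).$$
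*In particular, every window gives convergence when $\kappa\varphi^2\le c$.*

*Proof.* Let $1\le L\le m+2$ and $u=d_k-d_{k+L}$. By (2.3) and (2.4), each of the $L$ terms in Lemma 2.4 is at least $3\cos^4\varphi\,\|d_{k+L}\|_{\mathcal H}^2/(4\kappa)$. Hence
$$\|u\|_{\mathcal H}^2\ge\eta\,\|d_{k+L}\|_{\mathcal H}^2,\qquad\eta=\frac{c_1L^{1-a}}\kappa,\qquad c_1=\frac{3\cos^6\varphi_0}{4e^2}.$$

Take for $L$ the least positive integer such that $\eta\ge16\varphi^2$. The hypothesis on $m$ ensures that $L\le m+2$. The negative term in (2.4) is then at most $\|u\|_{\mathcal H}^2/2$ in modulus, so
$$\|d_k\|_{\mathcal H}^2\ge(1+\eta/2)\|d_{k+L}\|_{\mathcal H}^2 .$$

Minimality of $L$ gives $\eta\le\max\{1,32\varphi^2\}\le80$ and $L\le C\kappa^\gamma$. Therefore
$$\frac{\log(1+\eta/2)}L\ge\frac{c}{\kappa L^a}\ge c\kappa^{-\gamma}.$$
We apply this estimate to consecutive blocks of $L$ steps, and (2.4) to the final incomplete block. ∎

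## 3. The bounds are attained under small perturbations

From now on, $n=m+3$. For matrices of order $n$, we show that small perturbations can lead SWI to any state. We then construct states from which it diverges or converges slowly.

### 3.1. SWI preserves a measure in dimension $m+3$

Let $A\in\mathbb R^{n\times n}$ be positive definite. A basis $y_1,\dots,y_n$ is *semi-conjugate* if $y_i^TAy_j=0$ for $i<j$. It generates the *flag* of subspaces
$$F_i=\operatorname{span}\{y_1,\dots,y_i\},\qquad1\le i\le n-1 .$$
Every flag arises from such a basis, which is unique up to scaling of its vectors.

The *state* of Algorithm 1 after step $k\ge m+1$ is the flag generated by $p_{k-m-1},\dots,p_k$. It determines these directions up to scaling. It also determines the direction of $r_{k+1}$, which is normal to $F_{n-1}$ by (2.1).

We represent a flag by $Q\in SO(n)$, whose first $i$ columns span $F_i$. Let $G_i(t)$ be the rotation through the angle $t$ in coordinates $i$ and $i+1$. The circle $\{QG_i(t):t\in\mathbb R\}$ is an *$i$-fibre*; along it only $F_i$ changes. Let $M_i$ move $Q$ along its $i$-fibre through the unique angle in $(0,\pi)$ that replaces $F_i$ by $F_{i-1}+\operatorname{span}\{y_{i+1}\}$. Define
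$$R_t(Q)=QG_{n-1}(t),\qquad T_t=R_{\pi/2+t}M_{n-2}\cdots M_1 .$$

The map $M_{n-2}\cdots M_1$ discards the oldest direction. It produces the subspaces $F_i'=\operatorname{span}\{y_2,\dots,y_{i+1}\}$ for $i\le n-2$, and leaves $F_{n-1}$ unchanged. The residual is orthogonal to $F_{n-1}$, so $R_{\pi/2}$ replaces $F_{n-1}$ by $F_{n-2}'+\operatorname{span}\{r_{k+1}\}$. Thus $T_0$ is an unperturbed step.

For $|t|\le\delta$, the map $T_t$ is also a step of Algorithm 1. We take for $\tilde r_{k+1}$ the projection of $r_{k+1}$ onto the appropriate line at angle $|t|$ from it in the plane $(F'_{n-2})^\perp$.

**Lemma 3.1.** *Each $M_i$ is a real analytic diffeomorphism of $SO(n)$. Let $D_i(Q)>0$ be the leading principal minor of order $i$ of $Q^TAQ$, and let $dQ$ be Haar measure. Then every $T_t$ preserves the finite measure*
$$d\mu=\frac{dQ}{D_1(Q)\cdots D_{n-2}(Q)} .$$

*Proof.* Fix an $i$-fibre. Let $\hat A$ be the $2\times2$ Schur complement of the leading block of order $i-1$ in the leading block of order $i+1$ of $Q^TAQ$. It is positive definite. At the point $QG_i(t)$, the only minor that varies is
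$$D_i=D_{i-1}\,x^T\hat Ax,\qquad x=(\cos t,\sin t)^T,\qquad D_0=1 .$$

The map $M_i$ sends the line of $x$ to the line of $x'$, where $x^T\hat Ax'=0$. In coordinates in which $\mathcal H_{\hat A}=I$, the matrix $\hat A$ is a multiple of a rotation. So in these coordinates $M_i$ rotates all lines through the same angle. Hence $M_i$ is a diffeomorphism of the fibre, depending analytically on the fibre. It preserves angular measure in these coordinates, which is a constant multiple of $dt/(x^T\hat Ax)$.

Haar measure is uniform on each fibre, so $M_i$ preserves $\mu$ for $i\le n-2$. The density of $\mu$ is constant on $(n-1)$-fibres, so $R_t$ preserves $\mu$ too. ∎

The next proof uses the classical principle that accessibility and conservation of volume imply controllability; see Lobry [13].

**Theorem 3.1.** *Let $A$ be positive definite of order $m+3$, let $b\ne0$, and let $0<\delta\le1/2$. For every flag there is a run of Algorithm 1 that reaches this flag after finitely many steps, with a nonzero residual.*

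*Proof.* By uniqueness of Galerkin approximations, $r_{k+1}=0$ exactly when $d_k$ lies in the span of $\tilde r_k$ and the stored directions. For $k\le m+1$, this can be avoided by choosing $\tilde r_k$ outside the proper subspace $\operatorname{span}\{p_0,\dots,p_{k-1},d_k\}$. We thus reach some state $Q_0$.

A later step $Q\mapsto Q'=T_tQ$ terminates exactly when $r'^TA^{-1}r=0$, where $r$ and $r'$ are the last columns of $Q$ and $Q'$. These two vectors lie in a common plane that is determined by either $Q$ or $Q'$, and $r^TA^{-1}r>0$. So for fixed $Q$, and also for fixed $Q'$, only one value of $t$ modulo $\pi$ causes termination.

Put $\Gamma=M_{n-1}\cdots M_1$. This map sends the flag of $(y_1,\dots,y_n)$ to that of the semi-conjugate basis $(y_2,\dots,y_n,A^{-1}A^Ty_1)$. The new subspaces are $F_{i+1}\cap(A^TF_1)^\perp$, where $F_n=\mathbb R^n$. Hence $\Gamma$ maps $i$-fibres onto $(i-1)$-fibres for $i\ge2$. Moreover, $\Gamma^n$ acts on flags as the linear map $A^{-1}A^T$, and so maps $i$-fibres onto $i$-fibres.

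*Step 1: the reachable set has an interior point.* For the moment, allow all real angles and ignore termination. One step is then $\Gamma$ followed by an arbitrary move along an $(n-1)$-fibre. Consequently, $n$ steps can perform $\Gamma^n$ followed by an arbitrary move along an $i$-fibre, for any $i$ that we choose.

Every element of $SO(n)$ is a product of $n(n-1)/2$ rotations $G_i$ in a fixed order. So with $l=n^2(n-1)/2$, the analytic map
$$(t_1,\dots,t_l)\mapsto T_{t_l}\cdots T_{t_1}Q_0$$
reaches every flag. By Sard's theorem it has full rank somewhere, and by analyticity it has full rank on a dense open set. The terminating sequences form a closed null set. It follows that the states reachable from $Q_0$ with $|t_j|\le\delta$ and without termination form a set with nonempty interior $\mathcal O$.

Since $Q_0$ could be any state in this argument, the inverse maps applied to the target state also reach every flag. In the same way, therefore, the states from which the target is reachable form a set with nonempty interior $\mathcal O'$.

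*Step 2: both interiors have full measure.* By Fubini's theorem, for almost every $t\in[-\delta,\delta]$ we have $T_t\mathcal O\subset\mathcal O$ up to a null set. By Lemma 3.1 the two sets then agree up to a null set. Continuity in $L^1$ extends this to every $t\in[-\delta,\delta]$.

So, modulo null sets, the indicator function of $\mathcal O$ is invariant under $R_t=T_tT_0^{-1}$ for small $t$, and hence for all $t$. It is thus constant on $(n-1)$-fibres and invariant under $M_{n-1}$. It is also invariant under $M_{n-2}\cdots M_1=R_{-\pi/2}T_0$, and hence under $\Gamma$. Therefore it is constant on $i$-fibres for every $i$. The rotations $G_i$ generate $SO(n)$, so the indicator function is constant almost everywhere.

The same argument with the inverse maps applies to $\mathcal O'$. Hence $\mathcal O$ and $\mathcal O'$ intersect. ∎

### 3.2. Stationary sequences

Let $0\le\sigma<1$. Let $g$ be a polynomial of degree at most $m$ with nonnegative coefficients, such that $g(0)=1$ and $\operatorname{Re}g>0$ on the closed unit disk. Define
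$$q(z)=(1-\sigma z)g(z),\qquad B(z)=\frac{z^nq(1/z)}{q(z)}.$$
Then $B$ is a Blaschke product of degree $n$ with $B(1)=1$. Let $z_1,\dots,z_n$ be the solutions of $B(z)=-1$, and put $\nu_j=1/|B'(z_j)|$. The nodes $z_j$ are distinct points of the unit circle, and the nodes and weights are symmetric under conjugation. The next lemma is a form of Szegő quadrature [10].

**Lemma 3.2.** *The nodes and weights satisfy*
$$\sum_j\frac{\nu_jz_j^i}{q(z_j)}=0\qquad(1\le i<n),\tag{3.1}$$
$$\sum_j\frac{\nu_jz_j^i}{g(z_j)|1-\sigma z_j|^2}=\frac{\sigma^i}{q(\sigma)}\qquad(0\le i<n),\tag{3.2}$$
$$\sum_j\nu_j=1,\qquad\sum_j\nu_jz_j=0,\qquad\sum_j\nu_j(\operatorname{Re}z_j)^2\ge\frac12.\tag{3.3}$$

*Proof.* The polynomial $q(1+B)$ has degree $n$, and $z_jB'(z_j)=-1/\nu_j$. For any polynomial $p$ of degree less than $n$, partial fractions give
$$\frac{p(z)}{q(z)(1+B(z))}=\sum_j\frac{\nu_j\,p(z_j)}{q(z_j)(1-z\bar z_j)}.$$
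Since $B(0)=B(\sigma)=0$, taking $p(z)=z^i$ at $z=0$ and $z=\sigma$ gives (3.1) and (3.2).

Now take $p=q$ and expand at zero. We have $B(z)=-\sigma g_mz^2+O(z^3)$, where $g_m$ is the coefficient of $z^m$ in $g$. This gives $\sum\nu_j=1$, $\sum\nu_jz_j=0$ and $\sum\nu_jz_j^2=\sigma g_m\ge0$, which imply (3.3). ∎

We identify $\mathbb R^n$ with the space of vectors in $\mathbb C^n$ that have conjugate entries at conjugate nodes.

**Lemma 3.3.** *Let $w_j>0$ be symmetric under conjugation and satisfy $\sum\nu_jw_jz_j=0$. Let $\rho>0$, and suppose that the numbers*
$$\lambda_j=w_j\,\overline{q(z_j)}\,(1-\rho z_j)\tag{3.4}$$
*have positive real parts. For the real normal matrix $A=\operatorname{diag}(\lambda_j)$, the vectors*
$$r_k=\big((\nu_jw_j)^{1/2}(\rho z_j)^k\big)_j,\qquad s_k=A^{-1}(r_k-r_{k+1})\qquad(k\in\mathbb Z)$$
*form a two-sided sequence of unperturbed SWI steps, with $\|r_{k+1}\|=\rho\|r_k\|$.*

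*Proof.* The $j$th entry of $s_k$ is that of $r_k$ divided by $w_j\overline{q(z_j)}$. By (3.1),
$$s_{k-i}^Tr_k=\rho^{2k-i}\sum_j\frac{\nu_jz_j^i}{q(z_j)}=0\qquad(1\le i\le m+2).$$
Therefore $s_{k-m-1},\dots,s_k$ are semi-conjugate and span the hyperplane $r_{k+1}^\perp$.

The hypothesis on $w_j$ gives $r_k^Tr_{k+1}=0$, so $r_k$ lies in this span. Its coefficient on $s_k$ is nonzero, because $r_k$ is orthogonal to the other vectors. Thus line 2 of Algorithm 1 produces a multiple of $s_k$. Since $s_k^Tr_{k+1}=0$, line 3 produces $s_k$. ∎

For $z=e^{\mathrm i\theta}$ with $0<\theta\le\pi$, a direct calculation gives
$$\frac{1-z}{1-\sigma z}=(1+\varepsilon)\cos\psi\;e^{-\mathrm i\psi},\qquad\varepsilon=\frac{1-\sigma}{1+\sigma},\qquad\psi=\arctan\big(\varepsilon\cot(\theta/2)\big).\tag{3.5}$$

**Lemma 3.4.** *Let $\varphi>0$ and $\varepsilon=\varphi^2/(16n)$. Suppose that $|\arg g(e^{\mathrm i\theta})|\le a\arctan(n\theta)$ for $0\le\theta\le\pi$. Then at each node $e^{\mathrm i\theta}$ with $0<\theta\le\pi$,*
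$$\psi<\varphi/2,\qquad|\arg g|+\psi<\varphi .$$

*Proof.* The argument of $B(e^{\mathrm i\theta})$ increases from zero and equals
$$n\theta-2\arg q=(n-1)\theta+\pi-2\psi-2\arg g.$$
At a node it is at least $\pi$, so $2\psi\le3n\theta$. Also $\psi\le2\varepsilon/\theta$, and hence $\psi^2\le3n\varepsilon$. The last two inequalities give
$$\psi<\frac\varphi2\min\Big\{1,\frac1{n\theta}\Big\}\le a\arctan\frac1{n\theta}=\varphi-a\arctan(n\theta).\qquad∎$$

We take $g(z)=f(tz)$ with $0<t\le\sigma$, where $f$ is a Fejér mean of $(1-z)^{-a}$:
$$f(z)=\sum_{i=0}^m\Big(1-\frac i{m+1}\Big)\frac{a(a+1)\cdots(a+i-1)}{i!}\,z^i .$$

**Lemma 3.5.** *This $g$ has the properties assumed at the start of this subsection. Moreover, $|\arg g|\le\varphi$ and $|q|\le2$ on the unit circle, $q(\sigma)\le1$, and*
$$f(x)\ge\tfrac18\min\{m+1,(1-x)^{-1}\}^a\qquad(0\le x<1).\tag{3.6}$$
*If $t=1-1/n$, then $g$ satisfies the hypothesis of Lemma 3.4.*

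*Proof.* The Fejér kernel is nonnegative, so $\operatorname{Re}f>0$ and $|\arg f|\le\varphi$ in the open disk. The coefficients of $f$ are nonnegative and nonincreasing. Hence all coefficients of $q$ after the first are nonpositive. Since $q(0)=1$ and $q(1)>0$, the bounds on $q$ follow.

Let $l=\lfloor\frac12\min\{m+1,(1-x)^{-1}\}\rfloor$. For $i\le l$, both $1-i/(m+1)$ and $x^i$ are at least $1/2$. Summing the first $l+1$ terms gives
$$f(x)\ge\tfrac14\prod_{i=1}^l(1+a/i)\ge\tfrac14(l+1)^a,$$
which implies (3.6).

The harmonic function $\arg f$ vanishes on $(-1,1)$. By the maximum principle in the upper half-disk,
$$|\arg f(te^{\mathrm i\theta})|\le a\arg\frac{1+te^{\mathrm i\theta}}{1-te^{\mathrm i\theta}}=a\arctan\frac{2t\sin\theta}{1-t^2}\le a\arctan\frac\theta{1-t}.\qquad∎$$

### 3.3. Sharpness of the convergence theorem

**Theorem 3.2.** *Let $\varphi\le\varphi_0$, $m\ge0$ and $0<\delta\le1/2$. In each of the following cases there is a normal matrix $A\in\mathcal A(\kappa,\varphi)$ of order $m+3$ with this property: for every $b\ne0$, some run of Algorithm 1 with finitely many perturbed steps satisfies $\|r_{k+1}\|=\rho\|r_k\|>0$ for all large $k$.*

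1. *If $m+2\le c(\kappa\varphi^2)^\gamma$, this holds with some $\rho>1$.*
2. *If $C\kappa^{-\gamma}<1$, this holds for every $m$ with some $\rho\ge1-C\kappa^{-\gamma}$.*

*Proof.* By Theorem 3.1, it suffices to find a matrix in the class that has a stationary sequence with the stated $\rho$. Take $g$ as in Lemma 3.5 and set
$$J=\frac1{q(\sigma)}=\frac1{(1-\sigma^2)f(t\sigma)}\ge1,\qquad w_j=\frac{\operatorname{Re}(1/g(z_j))}{|1-\sigma z_j|^2}+J\,(2-y\operatorname{Re}z_j).$$
By (3.2), the first terms in $w_j$ have $\nu$-weighted sum $J$. By (3.3), we can therefore choose $y\in[-2,2]$ so that $\sum\nu_jw_jz_j=0$. Then $w_j>0$, and (3.4) becomes
$$\lambda_j=\mu_j\,\frac{1-\rho z_j}{1-\sigma z_j},\qquad\mu_j=w_j|1-\sigma z_j|^2\,\overline{g(z_j)}.$$
Since $|g|\operatorname{Re}(1/g)=\cos(\arg g)$ and $|q|\le2$,
$$\arg\mu_j=-\arg g(z_j),\qquad\cos\varphi\le|\mu_j|\le1+16J\le17J.\tag{3.7}$$

*Case 1.* Here $\varphi>0$. Choose $\sigma$ so that $\varepsilon=\varphi^2/(16n)$, and let $t=1-1/n\le\sigma$. At $\rho=1$, Lemma 3.4, (3.5) and (3.7) give
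$$|\arg\lambda_j|<\varphi,\qquad\cos^2\varphi/\sqrt2\le\operatorname{Re}\lambda_j\le34J.$$
So for $\rho$ slightly greater than $1$, we have $A\in\mathcal A(50J/\cos^2\varphi,\varphi)$.

Since $1-\sigma^2\ge\varepsilon$ and $1-t\sigma\le2/n$, (3.6) yields $J\le384\,n^{1-a}/\varphi^2$. Hence $A\in\mathcal A(\kappa,\varphi)$ if $m+2\le c_2(\kappa\varphi^2)^\gamma$, for a sufficiently small $c_2$ depending on $\varphi_0$.

*Case 2.* We may assume that $m+2>c_2(\kappa\varphi^2)^\gamma$. The quantity $\varphi^{2a\gamma}=(\varphi^\varphi)^{4\gamma/\pi}$ is bounded below, so $(m+1)^a\ge c\kappa^{a\gamma}$.

Take $\rho=t=\sigma$ with $1-\sigma^2=C_2\kappa^{-\gamma}$. Then $\lambda_j=\mu_j$, so $A\in\mathcal A(17J/\cos^2\varphi,\varphi)$. By (3.6) and $\gamma-a\gamma=1$,
$$J\le8\kappa\max\{(cC_2)^{-1},\,C_2^{\,a-1}\}.$$
For sufficiently large $C_2$ we obtain $A\in\mathcal A(\kappa,\varphi)$. Finally, $\rho\ge\sigma^2=1-C_2\kappa^{-\gamma}$. ∎

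**Remark 3.1.** The work per step grows with $m$, while the order of the worst-case rate does not improve above the threshold. So for $\delta>0$, the best window for the worst case has $m+1$ of order $\max\{1,(\kappa\varphi^2)^\gamma\}$.

## 4. SWI can diverge in exact arithmetic

We now take $\delta=0$. We prescribe a three-term recurrence whose coefficient increases slowly, and then construct an inner product for which this recurrence is SWI. The construction takes place in a real Hilbert space, where $x^Ty$ denotes the inner product. It is compressed to finite dimension at the end.

Given $0<\sigma_*<1$ and an integer $L\ge1$, define $\sigma_k=0$ for $k\le0$ and $\sigma_k=\sigma_*\min\{1,k/L\}$ for $k>0$. Consider vectors that satisfy
$$Au_k=-\sigma_ku_{k-1}+(1+\sigma_{k+1}^2)u_k-\sigma_{k+1}u_{k+1}\qquad(k\ge0).\tag{4.1}$$
The *band* is the set of pairs $(j,k)$ with $|j-k|<n$. On the band, define the symmetric array $E$ by $E_{jj}=1$ and $E_{jk}=\sigma_{j+1}\cdots\sigma_k$ for $j<k$.

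**Lemma 4.1.** *Let $A$ be positive definite. Suppose that nonzero vectors $u_k$ satisfy (4.1) and*
$$u_j^Tu_k=E_{jk}\|u_j\|^2\qquad(j\ge0,\ 0\le k-j<n).\tag{4.2}$$
*Then SWI with $b=u_0$ has the directions $p_k=\sigma_1\cdots\sigma_ku_k$. The same holds if the window parameter varies arbitrarily between $0$ and $m$.*

*Proof.* Put $r_k=p_k-\sigma_k^2p_{k-1}$. Then (4.1) reads $r_{k+1}=r_k-Ap_k$, and (4.2) gives $p_j^Tr_k=0$ for $0<k-j\le m+2$. Hence $p_j^TAp_k=0$ for $0<k-j\le m+1$.

The vector $p_k\in r_k+\operatorname{span}\{p_{k-1}\}$ therefore solves line 2 of Algorithm 1 for each of these windows. Since $p_k^Tr_{k+1}=0$, we have $\alpha_k=1$. ∎

Put
$$\ell_\sigma(\theta)=|1-\sigma e^{\mathrm i\theta}|^2,\qquad2\lambda_0=\min\Big\{\frac{1-\sigma_*^2}n,\ \frac1{36n^2}\Big\}.$$
Fix a continuous function $\chi\ge0$ that equals $0$ on $(-\infty,\lambda_0]$ and $1$ on $[2\lambda_0,\infty)$.

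**Lemma 4.2.** *There is a continuous function $h(\sigma,\theta)>0$ on $[0,\sigma_*]\times\mathbb R$, even and $2\pi$-periodic in $\theta$, such that*
$$\frac1{2\pi}\int_{-\pi}^\pi\chi(\ell_\sigma(\theta))^2\,h(\sigma,\theta)\cos i\theta\,d\theta=\sigma^i\qquad(0\le i<n).$$

*Proof.* Fix $\sigma$ and use Lemma 3.2 with $g=1$ and $z_j=e^{\mathrm i\theta_j}$. In this case $|B'|=n-1+(1-\sigma^2)/\ell_\sigma$. So (3.2) says that
$$\sum_j\omega_jz_j^i=\sigma^i\quad(0\le i<n),\qquad\omega_j=\frac{1-\sigma^2}{(n-1)\ell_\sigma(\theta_j)+1-\sigma^2}.$$
The $\omega_j$ sum to $1$, so $\omega_j\le1/2$ at each nonreal node. It follows that
$$\ell_\sigma(\theta_j)\ge\frac{1-\sigma^2}{n-1}>2\lambda_0 .\tag{4.3}$$
This also holds at $z_j=-1$.

As $h$ ranges over the strictly positive cosine polynomials, the vectors of the $n$ integrals form a convex cone. The cone is open, because the Gram matrix of the functions $\cos i\theta$ with weight $\chi(\ell_\sigma)^2$ is nonsingular.

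Suppose that the cone does not contain $(\sigma^i)_{0\le i<n}$. By separation, there is a nonzero cosine polynomial $p$ of degree less than $n$ that is nonnegative wherever $\chi(\ell_\sigma)>0$ and satisfies $\sum\omega_jp(\theta_j)\le0$. By (4.3), $p$ then has a double zero at each of the $n$ nodes, which is impossible.

Thus a solution exists for each $\sigma$. Using the Gram matrix, we can correct it continuously for nearby $\sigma$. A partition of unity completes the proof. ∎

**Lemma 4.3.** *Given $\sigma_*$ and $\varphi>0$, there are $L$ and $\eta>0$ with the following property. Let $R$ be any real symmetric array on the band with $|R_{jk}|\le\eta$. Then there are a bounded operator $A$ with field of values in*
$$\Omega=\{z:\ |\arg z|\le\varphi,\ \ \lambda_0/2\le\operatorname{Re}z\le5\}$$
*and vectors $u_k$ that satisfy (4.1), with $u_j^Tu_k=E_{jk}+R_{jk}$ on the band for $j,k\ge0$.*

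*Proof.* We work on $\ell^2(\mathbb Z)$, with standard basis $e_k$, and extend $R$ by zero if necessary. Let $K$ be the symmetric tridiagonal operator for which the $e_k$ satisfy (4.1) for all $k\in\mathbb Z$. Its norm is at most $(1+\sigma_*)^2<4$. Let $S$ be the bilateral shift and let $D=\operatorname{diag}(\sigma_k)$. In this proof, $o(1)$ refers to $L\to\infty$.

*Step 1: an approximate Gram matrix.* We have $\|DS-SD\|\le1/L$. So $D$ and $S$ commute in the $C^*$-algebra of bounded sequences of operators, indexed by $L$, modulo sequences whose norms tend to zero.

The continuous functional calculus in that algebra assigns an operator to each continuous symbol $v(\sigma,\theta)$. It respects products, adjoints and positivity, up to $o(1)$ in norm. The $(j,k)$ entry of this operator is the $(j-k)$th Fourier coefficient of $v(\sigma_j,\cdot)$, up to a uniform error $o(1)$. This is immediate for polynomial symbols, and follows in general by approximation.

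The operator $K$ has symbol $\ell_\sigma$, so $X=\chi(K)$ has symbol $\chi(\ell_\sigma)$. Let $\Theta$ be a real symmetric operator with symbol $h$. For large $L$ we have $\Theta\succeq\frac12(\min h)I$. The commutator of $\Theta$ with any fixed continuous function of $K$ is $o(1)$. By Lemma 4.2,
$$(X\Theta X)_{jk}=E_{jk}+o(1)\quad\text{uniformly on the band.}$$

*Step 2: exact correction on the band.* Choose a smooth $2\pi$-periodic function $\omega$ with real Fourier coefficients such that $\omega(x)=e^{-\mathrm ix/3}$ for $|x|\le\pi/2$. Let $\Psi$ be the Laurent operator with symbol $e^{2\mathrm in\theta}\omega(6n\theta)$, and put $U=I-\Psi$.

The symbol of $U$ vanishes for $|\theta|\le\pi/(12n)$. For $\pi/(12n)\le|\theta|\le\pi$, we have $\ell_\sigma(\theta)\ge\sin^2(\pi/(12n))\ge2\lambda_0$. Hence
$$XU=U+o(1),\qquad UX=U+o(1).\tag{4.4}$$

For a bounded real symmetric matrix $Z$ supported on the band, define
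$$\Delta(Z)=\tfrac12\big(UZU+U^TZU^T\big).$$
The nonzero diagonals of $\Psi$ have offsets congruent to $2n$ modulo $6n$. So $\Psi Z$, $Z\Psi$ and $\Psi Z\Psi$ all vanish on the band. Therefore $\Delta(Z)=Z$ on the band.

By (4.4), the linear map that sends $Z$ to the band of $X\Delta(Z)X$ is within $o(1)$ of the identity, in the supremum norm on entries. For large $L$ we can thus solve for $Z$ so that $W=\Theta+\Delta(Z)$ satisfies
$$(XWX)_{jk}=E_{jk}+R_{jk}\quad\text{on the band},\qquad\|W-\Theta\|=O(\eta)+o(1).$$

*Step 3: the operator.* For small $\eta$ and large $L$, we have $W\succeq\frac14(\min h)I$. Let $\mathcal Y$ be the spectral subspace of $K$ for $[\lambda_0,4]$, with the inner product $y^TWy'$. Put $A=K|_{\mathcal Y}$ and $u_k=Xe_k\in\mathcal Y$. These vectors satisfy (4.1) and have the required inner products.

Let $V=\max\{K-\lambda_0I,0\}^{1/2}$. For $y$ in the complexification of $\mathcal Y$,
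$$y^*W(K-\lambda_0I)y=(Vy)^*W(Vy)+y^*(WV-VW)Vy .$$
The commutator has norm $O(\eta)+o(1)$. So the field of values of $A$ lies within this distance of $[\lambda_0,\infty)$. The same argument with $V=(4I-K)^{1/2}$ places it within this distance of $(-\infty,4]$. It therefore lies in $\Omega$ for small $\eta$ and large $L$. ∎

**Theorem 4.1.** *Let $m\ge0$ and $0<\varphi<\pi/2$. In each of the following cases there is $\beta>0$ with this property: for every $N$, there are a matrix $A\in\mathcal A(\kappa,\varphi)$ of order at most $N$ and a vector $b\neq0$ for which unperturbed SWI satisfies*
$$\|r_k\|\ge\beta\rho^k\|b\|\qquad(0\le k<N).$$

1. *If $\kappa\varphi^2\ge1800(m+3)^2$, this holds with some $\rho>1$.*
2. *If $\kappa\ge720(m+3)^2$, this holds with $\rho=1-20(m+3)/\kappa$.*

*The numbers $\beta$ and $\rho$ do not depend on $N$. The same iterates arise if the window parameter varies arbitrarily between $0$ and $m$.*

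*Proof.* We construct a bounded operator, with field of values in $\Omega$, and a sequence as in Lemma 4.1 such that $\|p_k\|\ge\beta'\rho^k$ for all $k$ and some $\beta'>0$. We also arrange that $10/\lambda_0\le\kappa$.

This suffices. Indeed, $p_k^Tr_k=p_k^TAp_k$ gives $\|r_k\|\ge\lambda_0\|p_k\|/2$. Compressing the operator to $\operatorname{span}\{b,\dots,A^{N-1}b\}$ leaves $r_0,\dots,r_{N-1}$ unchanged and does not enlarge the field of values. The compression therefore belongs to $\mathcal A(\kappa,\varphi)$.

*Case 2.* Take $1-\sigma_*^2=20n/\kappa$, so that $10/\lambda_0=\kappa$. Lemma 4.3 with $R=0$ gives (4.2) with $\|u_k\|=1$. Thus $\|p_k\|=\sigma_1\cdots\sigma_k$, and $\sigma_*\ge1-20n/\kappa$.

*Case 1.* Use Lemma 3.3 with $g=1$, $w_j=1$ and $\varepsilon=\varphi^2/(16n)$. Its hypothesis on $w_j$ holds by (3.3), and the eigenvalues are
$$\lambda_j=(1-\sigma\bar z_j)(1-\rho z_j).$$
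At $\rho=1$, Lemma 3.4, (3.5) and (4.3) give
$$|\arg\lambda_j|<\varphi/2,\qquad\operatorname{Re}\lambda_j>\frac{1-\sigma^2}{2n},\qquad|\lambda_j|<4 .$$
Choose $\rho>1$ so close to $1$ that these inequalities persist and $1-\sigma\rho\ge\varepsilon$. Put $\sigma_*=(\sigma\rho)^{1/2}$. Then $2\lambda_0\ge\varphi^2/(90n^2)$, so $10/\lambda_0\le\kappa$. The matrix $A'=\operatorname{diag}(\lambda_j)$ has its field of values in $\Omega$. Fix $L$ and $\eta$ from Lemma 4.3.

The stationary sequence of $A'$ satisfies $r_k=s_k-\sigma_*^2s_{k-1}$. Hence the vectors $v_k=\sigma_*^{-k}s_k$ satisfy
$$v_j^Tv_k=\sigma_*^{k-j}\|v_j\|^2\qquad(0\le k-j<n).\tag{4.5}$$
The $j$th entry of $v_k$ is a nonzero multiple of $\zeta_j^k$, where $\zeta_j=\zeta z_j$ and $\zeta=\rho/\sigma_*>1$.

Now solve the scalar recurrence (4.1) with $A=\lambda_j$ and initial value $1$. For $k\ge L$, the solution has the form $a_j\zeta_j^k+b_j\zeta_j^{-k}$. If $a_j=0$, then $\lambda_j$ is an eigenvalue of the symmetric operator $K$. This is impossible. Either $\lambda_j$ is not real, or $z_j=-1$ and
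$$\lambda_j=(1+\sigma)(1+\rho)>(1+\sigma_*)^2\ge\|K\|.$$
We can therefore choose a real initial vector such that the solution of (4.1) for $A'$ satisfies
$$u_k'=v_k+O(\zeta^{-k}).$$

Since $\|v_k\|$ is a multiple of $\zeta^k$, (4.5) shows that the defects
$$R'_{jk}=u_j'^{\,T}u_k'-E_{jk}\|u_j'\|^2\qquad(j\ge0,\ 0\le k-j<n)$$
are bounded. Extend $R'$ symmetrically, and choose $\tau>0$ with $\tau^2|R'_{jk}|\le\eta$.

Apply Lemma 4.3 with $R=-\tau^2R'$, and call the resulting operator and vectors $A''$ and $u_k''$. For $A=A''\oplus A'$, the vectors $u_k=u_k''\oplus\tau u_k'$ satisfy (4.1) and
$$u_j^Tu_k=E_{jk}\big(1+\tau^2\|u_j'\|^2\big)\qquad(0\le k-j<n).$$
This is (4.2). Finally, $\|u_k\|$ is at least a positive multiple of $\zeta^k$. So $\|p_k\|=\sigma_1\cdots\sigma_k\|u_k\|$ is at least a positive multiple of $(\sigma_*\zeta)^k=\rho^k$. ∎

**Remark 4.1.** Fix $m$, and consider unperturbed SWI. By Theorems 2.1 and 4.1, a convergence bound independent of the dimension holds on $\mathcal A(\kappa,\varphi)$ when $\varphi\le c\kappa^{-1/2}$. No such bound exists when $\varphi\ge43(m+3)\kappa^{-1/2}$.

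In the first range, $\kappa^\gamma$ has the same order as $\kappa$. So for $\varphi>0$ and large $\kappa$, the best such bound has a factor $1-\xi$ with $\xi$ of order $1/\kappa$, as for steepest descent. For $\varphi=0$, by contrast, SWI is CG and $\xi$ has order $\kappa^{-1/2}$.

## 5. Conclusions and future work

For sectors of half-angle at most $\varphi_0<\pi/2$, a window of order $(\kappa\varphi^2)^{\pi/(\pi-2\varphi)}$ suffices for SWI to converge in every dimension. This order is also necessary once arbitrarily small perturbations of the directions are admitted. Without perturbations, a window of order $\varphi\sqrt\kappa$ is still necessary, even if its length is chosen adaptively.

The lower bounds concern the worst case. The perturbations in Theorem 3.2 are specially chosen, and we have not bounded their number. In Theorem 4.1 the constant $\beta$ may be very small, so the residual can decrease for a long time before it grows. Neither result describes the effect of typical rounding errors.

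The main open question is the order of the required window for $\delta=0$, which lies between $\varphi\sqrt\kappa$ and $(\kappa\varphi^2)^\gamma$. It would also be useful to estimate how many steps random perturbations need to bring SWI near a slow state, since this would indicate when a restart is worthwhile.

## References

[1] O. Axelsson. Conjugate gradient type methods for unsymmetric and inconsistent systems of linear equations. *Linear Algebra Appl.*, 29:1–16, 1980.

[2] H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Develop.*, 16:431–433, 1972.

[3] Y.-H. Dai and J. Yuan. Study on semi-conjugate direction methods for non-symmetric systems. *Int. J. Numer. Meth. Engng*, 60:1383–1399, 2004.

[4] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM J. Numer. Anal.*, 20:345–357, 1983.

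[5] M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.*, 91:2059–2094, 2022.

[6] M. Feischl and D. Niederkofler. Quasi-orthogonality is a geometric property. arXiv:2611.25919, 2026.

[7] T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.

[8] G. H. Golub and Q. Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM J. Sci. Comput.*, 21:1305–1320, 1999.

[9] N. Huang, Y.-H. Dai, D. Orban, and M. A. Saunders. A semi-conjugate gradient method for solving unsymmetric positive definite linear systems. arXiv:2206.02951, 2022.

[10] W. B. Jones, O. Njåstad, and W. J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.*, 21:113–152, 1989.

[11] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2007.

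[12] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.

[13] C. Lobry. Controllability of nonlinear systems on compact manifolds. *SIAM J. Control*, 12:1–4, 1974.

[14] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14:1152–1167, 1993.

[15] Y. Notay. Flexible conjugate gradients. *SIAM J. Sci. Comput.*, 22:1444–1460, 2000.

[16] M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Math. Programming*, 11:42–49, 1976.

[17] D. M. Young and K. C. Jea. Generalized conjugate-gradient acceleration of nonsymmetrizable iterative methods. *Linear Algebra Appl.*, 34:159–194, 1980.

[18] J. Y. Yuan, G. H. Golub, R. J. Plemmons, and W. A. G. Cecílio. Semi-conjugate direction methods for real positive definite systems. *BIT*, 44:189–207, 2004.
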